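# The Role of Sorting in Linear Mode Connectivity at Initialization

Claude

*Autonomous unpublished manuscript*

## Abstract

Entezari et al. (2022) proved that two wide, randomly initialized ReLU networks with one hidden layer become linearly connected after a permutation of hidden units. We give a shorter proof: sort the units of each network one coordinate at a time, and pair the units that land in the same position. No unit is left over, and the only outside tool is Hoeffding's inequality. For width $h$ and input dimension $d$, the argument also improves their rate from $\tilde O(h^{-1/(2d+4)})$ to $\tilde O(h^{-1/(d+1)})$.

## 1 Introduction

The loss usually rises along the segment joining two independently trained networks. Entezari et al. (2022) conjectured that, in wide networks, this barrier disappears once the hidden units are suitably relabeled. Their Theorem 3.1 establishes this for one hidden layer at initialization.

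The main task in that theorem is to pair two random sets of weight vectors so that partners are close. The original proof lays a fixed grid over weight space and pairs units within each cell. The two networks put different numbers of units in a cell, so some units are left over. The proof then has to count the leftovers, carry two classes of units through a further concentration bound on the matched weights, and balance the two resulting errors by tuning the grid.

These steps disappear if the units are grouped by *rank*. Corresponding groups then have equal sizes by construction. It remains only to know that the $r$-th smallest of $n$ uniform numbers in $[0,1]$ is close to $r/n$.

**Contributions.**

- We prove the theorem of Entezari et al. by a short induction on the input dimension, followed by a tail bound over the output weights (Section 3 and Appendix A).
- The proof gives the exponent $1/(d+1)$ with an absolute constant, for every width and dimension. The bound holds along the whole segment at once. As in the original proof, the permutation does not depend on the input.

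**Further related work.** The closest later result is that of Ferbach et al. (2024), who treat deep networks using convergence rates of empirical measures in Wasserstein distance. For one hidden layer, Gaussian weights and $d\ge5$, they reach error $\epsilon$ at width about $\epsilon^{-d}$, slightly better than our $\epsilon^{-(d+1)}$. Sharp matching bounds for uniform points are also known (Ajtai et al., 1984; Shor and Yukich, 1991). They take considerably more work, as the exposition of Mattesini and Otto (2025) shows, and we use none of them. Zhan et al. (2025) obtain a dimension-free rate in a different, teacher–student model.

The sorting rule is not new. It is a discrete form of the rearrangement of Rosenblatt (1952) and Knothe (1957). It appears as statistically equivalent blocks in density estimation (Gessaman, 1970), as sort-tile-recursive packing (Leutenegger et al., 1997), and as batch sort in quasi-Monte Carlo (see L'Ecuyer et al., 2018). Recursive splitting into equal parts has also been used to match distributions and point clouds (Nurbekyan et al., 2020; Zhang et al., 2026). Our handling of the output weights at a fixed point of the segment follows Entezari et al. and is proved again in full. What we contribute is the replacement of their matching analysis by an elementary analysis of this sort.

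## 2 Interpolation Between Networks

### 2.1 Definitions

Let $\sigma(z)=\max(z,0)$, applied entrywise. For $\mathbf U\in\mathbb R^{h\times d}$ and $\mathbf v\in\mathbb R^h$, write
$$f_{\mathbf v,\mathbf U}(\mathbf x)=\mathbf v^\top\sigma(\mathbf U\mathbf x).$$
We call $(\mathbf v,\mathbf U)$ a *random network* if all its entries are independent, those of $\mathbf U$ being uniform on $[-1/\sqrt d,1/\sqrt d]$ and those of $\mathbf v$ uniform on $[-1/\sqrt h,1/\sqrt h]$.

Given a second network $(\mathbf v',\mathbf U')$ and a permutation $\pi$, let $(\mathbf v'',\mathbf U'')$ have entries $v''_i=v'_{\pi(i)}$ and rows $\mathbf u''_i=\mathbf u'_{\pi(i)}$. It computes the same function as $(\mathbf v',\mathbf U')$. The *interpolation gap* at an input $\mathbf x$ is
$$
D(\alpha)=f_{\alpha\mathbf v+(1-\alpha)\mathbf v'',\;\alpha\mathbf U+(1-\alpha)\mathbf U''}(\mathbf x)-\alpha f_{\mathbf v,\mathbf U}(\mathbf x)-(1-\alpha)f_{\mathbf v',\mathbf U'}(\mathbf x).
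$$
Logarithms are natural.

### 2.2 Concentration

We use the following inequality of Hoeffding (1963). Let $Z$ be a sum of independent random variables, the $j$-th of which lies in an interval of length $\ell_j$. For $s>0$, each of the events $Z-\mathbb EZ\ge s$ and $Z-\mathbb EZ\le-s$ has probability at most
$$
\exp\Big(-2s^2\Big/\sum\nolimits_j\ell_j^2\Big).\tag{1}
$$

## 3 Role of Sorting in Loss Barriers

### 3.1 An ordering of the hidden units

The procedure below has one integer parameter $m\ge1$. Ties have probability zero for the points we consider.

> **Algorithm 1: $\mathrm{Sort}_m$, for a list of $n$ points with $d$ coordinates**
>
> 1. If $d=0$, leave the list as it is and stop.
> 2. Put the points in increasing order of their first coordinate.
> 3. Cut the list into $m$ blocks, block $k$ holding the ranks $r$ with $\frac{k-1}{m}<\frac rn\le\frac km$.
> 4. Reorder each block by applying $\mathrm{Sort}_m$ to its remaining $d-1$ coordinates.

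To align two networks, we sort the rows of $\mathbf U$ and of $\mathbf U'$ separately and pair the rows in equal positions.

### 3.2 The theoretical result

**Theorem 3.1.** *Let $h,d\ge1$, and let $(\mathbf v,\mathbf U)$ and $(\mathbf v',\mathbf U')$ be independent random networks. There is a permutation $\pi$, determined by $\mathbf U$ and $\mathbf U'$ alone, such that for each $\delta\in(0,1)$ and each $\mathbf x\in\mathbb R^d$ with $\|\mathbf x\|_2=\sqrt d$, with probability at least $1-\delta$,*
$$
\sup_{\alpha\in[0,1]}|D(\alpha)|\le18\,\log^{3/2}(4h/\delta)\;h^{-\frac1{d+1}}.
$$

Appendix A contains the proof. Since $h^{-1/(d+1)}\le h^{-1/(2d+4)}$, this implies Theorem 3.1 of Entezari et al. (2022).

The theorem also bounds the loss barrier, that is, the largest amount by which the loss on the segment exceeds the linear interpolation of the endpoint losses. For a loss that is convex and $1$-Lipschitz in the prediction, this excess at one example is at most $|D(\alpha)|$. The same $\pi$ serves every example. A union bound therefore gives the same estimate, with $\delta/N$ in place of $\delta$, for the barrier of the average loss on $N$ fixed inputs of norm $\sqrt d$.

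## 4 Discussions and Conclusion

Grouping by rank gives every hidden unit a nearby partner. A single worst-case distance then describes the matching, which is why the rest of the proof is short.

The order given to a network does not depend on its partner. Hence $k$ independent random networks can each be sorted once, and the bound holds for all pairs together with $\delta/k^2$ in place of $\delta$. This is a version, for finitely many networks at initialization, of what Sharma et al. (2024) call strong linear connectivity.

Like the original theorem, ours needs a width exponential in $d$ and concerns only initialization. It does not settle the conjecture for trained networks.

# Appendix

## A Proof of Theorem 3.1

Write $\lambda=\log(4h/\delta)$ and $\rho=12\lambda h^{-1/(d+1)}$. Note that $\lambda>1$ and $2he^{-\lambda}=\delta/2$. In this notation the statement reads as follows.

**Theorem 3.1 (restated).** *There is a permutation $\pi=\pi(\mathbf U,\mathbf U')$ such that, for each $\delta\in(0,1)$ and each $\mathbf x$ of norm $\sqrt d$, we have $\sup_{\alpha\in[0,1]}|D(\alpha)|\le\frac32\rho\sqrt\lambda$ with probability at least $1-\delta$.*

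*Proof.* **Step 1: sorted lists are close.** We claim the following for $t>0$ and $n\ge m^{d+1}$.

> Apply $\mathrm{Sort}_m$ to two independent lists of $n$ independent uniform points of $[0,1]^d$. Except with probability at most $4nd\,e^{-2m^2t^2}$, all pairs of points in equal positions differ by at most $1/m+2t$ in every coordinate.

We use induction on $d$, the case $d=0$ being vacuous. Let $d\ge1$, so that $n\ge m^2$, and let $T_r$ be the $r$-th smallest first coordinate in one list.

If $T_r>r/n+t$, then fewer than $r$ first coordinates lie in $[0,r/n+t]$, where the expected number is $r+nt$. If $T_r<r/n-t$, then at least $r$ lie in $[0,r/n-t]$, where the expected number is $r-nt$. By (1), each event has probability at most $e^{-2nt^2}\le e^{-2m^2t^2}$. So, except with probability at most $4ne^{-2m^2t^2}$, we have $|T_r-r/n|\le t$ for all $r$ in both lists. The first coordinates in block $k$ of either list then lie in $[\frac{k-1}m-t,\frac km+t]$. Points never leave their block, so this settles the first coordinate.

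Block $k$ has the same deterministic size $n_k\ge\lfloor n/m\rfloor\ge m^d$ in both lists. The blocks were formed from the first coordinates only. Conditionally on those, the remaining coordinates are still independent and uniform, so the induction hypothesis applies to each pair of corresponding blocks. The total failure probability is at most
$$
\Big(4n+\sum_k4n_k(d-1)\Big)e^{-2m^2t^2}=4nd\,e^{-2m^2t^2}.
$$

**Step 2: the permutation.** We choose $\pi$ so that, with probability at least $1-\delta/2$,
$$
|(\mathbf u_i-\mathbf u''_i)\cdot\mathbf x|\le\rho\quad\text{for all }i.\tag{2}
$$

If $d\le\log h$, take $m=\lfloor h^{1/(d+1)}\rfloor\ge\frac12h^{1/(d+1)}$. Let $\pi$ pair the rows of $\mathbf U$ and $\mathbf U'$ that $\mathrm{Sort}_m$ puts in equal positions. Apply Step 1, rescaled to a cube of side $2/\sqrt d$, with $n=h$ and $t=\sqrt\lambda/m$. Except with probability at most $4hde^{-2\lambda}=d\delta^2/(4h)\le\delta/2$, every $i$ satisfies
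$$\|\mathbf u_i-\mathbf u''_i\|_2\le2(1/m+2t)\le6\sqrt\lambda/m.$$
Since $\|\mathbf x\|_2=\sqrt d\le\sqrt\lambda$, Cauchy–Schwarz gives (2).

If $d>\log h$, then $\rho\ge12\lambda/e\ge2\sqrt\lambda$, and the identity permutation suffices. Indeed, $(\mathbf u_i-\mathbf u'_i)\cdot\mathbf x$ is a sum of $2d$ independent centered terms with $\sum\ell_j^2=8\|\mathbf x\|_2^2/d=8$. By (1) and a union bound, (2) fails with probability at most $2he^{-\lambda}=\delta/2$.

**Step 3: the output weights.** Condition on any $\mathbf U,\mathbf U'$ satisfying (2). This fixes $\pi$, so the $2h$ entries of $\mathbf v$ and $\mathbf v''$ are independent and uniform on $[-1/\sqrt h,1/\sqrt h]$. Put $\mathbf a=\mathbf U\mathbf x$, $\mathbf b=\mathbf U''\mathbf x$ and $\mathbf c=\alpha\mathbf a+(1-\alpha)\mathbf b$. Then
$$
D(\alpha)=\sum_iv_i\,\alpha\big[\sigma(c_i)-\sigma(a_i)\big]+\sum_iv''_i\,(1-\alpha)\big[\sigma(c_i)-\sigma(b_i)\big].\tag{3}
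$$
As $\sigma$ is $1$-Lipschitz, the two brackets are at most $(1-\alpha)\rho$ and $\alpha\rho$ in absolute value. Each output weight in (3) thus has a coefficient of size at most $\alpha(1-\alpha)\rho\le\rho/4$. So (1) applies with $\sum\ell_j^2\le2h\big(\rho/(2\sqrt h)\big)^2=\rho^2/2$, and for each fixed $\alpha$,
$$
\Pr\Big(|D(\alpha)|>\tfrac12\rho\sqrt\lambda\Big)\le2e^{-\lambda}.\tag{4}
$$

To cover all $\alpha$ at once, apply (4) at the $h$ points $(j-\frac12)/h$, $1\le j\le h$. The total failure probability is at most $2he^{-\lambda}=\delta/2$. Each coefficient in (3) is continuous and piecewise polynomial in $\alpha$, and by the product rule its derivative has size at most $(1-\alpha)\rho+\alpha\rho=\rho$. Hence $D$ is $2\rho\sqrt h$-Lipschitz. Every $\alpha\in[0,1]$ is within $1/(2h)$ of one of the chosen points, so
$$
\sup_{\alpha\in[0,1]}|D(\alpha)|\le\tfrac12\rho\sqrt\lambda+\rho/\sqrt h\le\tfrac32\rho\sqrt\lambda.
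$$
The failure probabilities of Steps 2 and 3 add up to at most $\delta$. $\square$
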